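# The optimal singular value bound for linear queries under local differential privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best lower bound that the singular values of a workload imply for the variance of unbiased locally differentially private (LDP) mechanisms. The bound is an explicit formula, valid for every privacy budget $\epsilon$. For every domain size and list of singular values, a single workload attains it within an absolute constant at all $\epsilon$, and its leading constant cannot be increased. It dominates the bound of McKenna, Maity, Mazumdar and Miklau, and can exceed later factorization norm bounds by a factor exponential in $\epsilon$. We also give an efficient mechanism that matches the bound, within an absolute constant and at all $\epsilon$, on every weighted workload of one-dimensional range queries.

## 1 Introduction

Under local differential privacy, users randomize their own data before anyone collects it. An analyst who wants to answer a workload of linear queries must choose the randomizer, and needs a lower bound to know whether a better choice exists.

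McKenna et al. [1] gave such a bound for their class of workload factorization mechanisms. Write $k=e^\epsilon$. For $N$ users, $n$ user types and a workload with singular values $\lambda_1\ge\dots\ge\lambda_n$, their Theorem 5.6 says that the average-case variance is at least

$$\frac Nn\Big[\frac1k\Big(\sum_i\lambda_i\Big)^2-\sum_i\lambda_i^2\Big].\tag{1}$$

This stays bounded as $\epsilon\to0$ and is negative for large $\epsilon$. The work of Nikolov and Tang [2] repairs both defects. Their argument gives a bound of order

$$\frac{Nk}{(k-1)^2}\,\Gamma^2,\tag{2}$$

where $\Gamma$ is a factorization norm of the workload. For bounded $\epsilon$, this is tight up to constants.

In both bounds, the main term is a function of $\epsilon$ times a squared sum of singular values. We show that the optimal bound does not separate in this way. Up to absolute constants, it is

$$\frac Nn\cdot\frac{k^2}{(k-1)^2}\min_{1\le m\le k}\Big[\frac mk\sum_{i\ge2}\lambda_i^2+\frac1m\Big(\sum_{i\ge m+2}\lambda_i\Big)^2\Big].$$

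Intuitively, $m$ is the number of directions that a mechanism measures almost exactly. Raising it shortens the tail of the spectrum, but increases the chance that a report is pure noise.

**Contributions.**

- We prove a lower bound that dominates (1) and (2). On the Prefix workload, it exceeds (2) by a factor that can be of order $e^{\epsilon/2}/\epsilon^2$ (Section 4.1).
- We show that no bound in terms of singular values is better by more than an absolute constant, for any $n$, spectrum or $\epsilon$ (Section 4.2).
- We give a polynomial-time mechanism that is optimal up to an absolute constant for every weighted range workload and every $\epsilon$ (Sections 3 and 4.3).
- We find the order of the optimal variance of the Prefix and All Range workloads for all $n$ and $\epsilon$ (Section 4.3).

## 2 Background and Problem Setup

### 2.1 Input Data and Workload

The users have types $u_1,\dots,u_N\in[n]$, where $n\ge2$, and $x\in\mathbb R^n$ counts the users of each type. A workload is a matrix $W\in\mathbb R^{p\times n}$, and the goal is to estimate $Wx$. We write $w_u$ for column $u$ and set $D=\max_{u,v}\|w_u-w_v\|$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

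**Definition 2.1 (Spectrum).** For a distribution $\mu$ on $[n]$, let $\Sigma_\mu$ be the covariance matrix of $w_u$ when $u\sim\mu$. The spectrum $\sigma(\mu)=(\sigma_1\ge\sigma_2\ge\cdots)$ consists of the square roots of its eigenvalues. For any such sequence, put

$$F=\sum_i\sigma_i^2,\qquad S=\sum_i\sigma_i,\qquad S_m=\sum_{i>m}\sigma_i.$$

For uniform $\mu$, the numbers $\sqrt n\,\sigma_i$ are the singular values of $W(I-\mathbf1\mathbf1^T/n)$. By interlacing,

$$\sigma_i(\text{uniform})\ge\lambda_{i+1}/\sqrt n.\tag{3}$$

**Definition 2.2 (Factorization Norm).** For $I\subseteq[n]$, let $\Gamma(I)$ be the least $\|A\|_F$ over representations $w_u=z+Aa_u$ with $\|a_u\|\le1$ for all $u\in I$. In (2), $\Gamma=\Gamma([n])$.

We use the following duality theorem from [2]:

$$\Gamma(I)=\max\{\operatorname{tr}\Sigma_\mu^{1/2}:\ \mu\text{ supported on }I\}.\tag{4}$$

### 2.2 Local Differential Privacy

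Throughout, $k=e^\epsilon>1$ and $\kappa=k^2/(k-1)^2$. A strategy matrix $Q$ gives the probability $Q_{o,u}$ that type $u$ reports $o$. It is $\epsilon$-LDP if $Q_{o,u}\le kQ_{o,u'}$ for all $o,u,u'$.

**Definition 2.3 (Factorization Mechanism [1]).** Let $Q$ be $\epsilon$-LDP and let $W=VQ$. Each user reports through $Q$, and the estimate is the sum of the columns of $V$ indexed by the reports.

This estimate is unbiased. We write $L_{worst}$ for its expected squared Euclidean error on the worst dataset, and $L_{avg}$ for that error on independent uniform types. Let $\mathrm{OPT}_\epsilon(W)$ be the infimum of $L_{worst}/N$ over factorization mechanisms.

Our lower bounds apply to a larger class.

**Definition 2.4 (Protocol).** An $\epsilon$-LDP protocol produces a transcript $\tau$ with density $\prod_jq_j(\tau\mid u_j)$ with respect to a fixed measure, where $q_j(\tau\mid u)\le kq_j(\tau\mid u')$ for all $j,\tau,u,u'$. Its estimate $\mathcal M$ is a function of $\tau$. It is unbiased if $\mathbb E\mathcal M=Wx$ on every dataset.

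This includes fully interactive protocols with public randomness: $q_j$ is the product of the conditional probabilities of the messages of user $j$.

## 3 The Partition Mechanism

We first describe the mechanism that will match our lower bound. It divides the domain into cells. A user encodes their cell, together with one bit about their position inside it, and applies randomized response to the pair.

Fix a partition into cells $I_1,\dots,I_M$ with $\Gamma(I_c)\le\gamma$. Let $\xi\in\{\pm1\}^p$ have 4-wise independent uniform coordinates, drawn from a sample space of polynomial size.

**Lemma 3.1 (One-Bit Encoding).** There are points $z_c$ in the convex hull of the columns, matrices $A_c$ with $\|A_c\|_F\le\gamma$, and functions $h_u(\xi)\in[-1,1]$ such that

$$w_u=z_c+\sqrt3\,A_c\,\mathbb E[h_u(\xi)\xi]\qquad\text{for all }u\in I_c.$$

**Definition 3.2 (Partition Mechanism).** Let $\beta=(k-1)/(k+2M-1)$ and $\bar z=\frac1M\sum_cz_c$. A user of type $u\in I_c$ does the following.

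1. Draw $\xi$, and then a sign $b$ with mean $h_u(\xi)$.
2. With probability $\beta$, set $(c',b')=(c,b)$. Otherwise draw $(c',b')$ uniformly from $[M]\times\{\pm1\}$.
3. Report $(\xi,c',b')$.

The column of $V$ for this report is $\bar z+\beta^{-1}(z_{c'}-\bar z+\sqrt3\,b'A_{c'}\xi)$.

### 3.1 Variance Derivation

**Theorem 3.3 (Variance).** The partition mechanism is an $\epsilon$-LDP factorization mechanism, and

$$L_{worst}/N\le3\beta^{-2}\gamma^2+(\beta^{-2}-1)D^2.\tag{5}$$

In particular, if $M\le4dm$ with $d\ge1$ and $1\le m\le k$, then

$$L_{worst}/N\le243\,d^2\kappa\,(\gamma^2+mD^2/k).\tag{6}$$

### 3.2 Strategy Optimization

On an ordered domain we use intervals as cells. Let $\gamma_M$ be the least value of $\max_c\Gamma(I_c)$ over partitions into at most $M$ intervals.

**Algorithm 1.**

1. For each interval $I$, compute $\Gamma(I)^2$ by minimizing $\operatorname{tr}X$ over $X,z$ subject to $\begin{pmatrix}X&w_u-z\\(w_u-z)^T&1\end{pmatrix}\succeq0$ for all $u\in I$.
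2. Find partitions attaining $\gamma_1,\dots,\gamma_n$ by dynamic programming.
3. Keep the partition that minimizes the right side of (5).
4. Find the functions $h_u$ by linear programming.

Feasible solutions within a factor of two suffice in step 1, so the running time is polynomial.

## 4 Theoretical Results

We state the lower bound, show that it cannot be improved, and then apply it to range queries. The proofs are in the Appendix.

### 4.1 Lower Bound

**Definition 4.1 (Spectral Bound).** If $\sigma_1,\dots,\sigma_r$ are the nonzero entries of $\sigma$, let

$$\Phi_\epsilon(\sigma)=\min_{\rho\in(0,1]^r}\frac{\big(k+\sum_i\rho_i\big)\big(S^2+k\sum_i\sigma_i^2/\rho_i\big)}{(k-1)^2}-F,$$

with $\Phi_\epsilon(0)=0$. Put $\Phi^*_\epsilon(W)=\sup_\mu\Phi_\epsilon(\sigma(\mu))$.

For a fixed value of $\sum\rho_i$, the minimizer has the form $\rho_i=\min(1,\theta\sigma_i)$. Evaluating $\Phi_\epsilon$ therefore takes a one-dimensional search. The function $\Phi_\epsilon$ is homogeneous of degree two. It is also nondecreasing in each $\sigma_i$, because the expression being minimized is a quadratic form with positive coefficients.

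Our main result is the following.

**Theorem 4.2 (Lower Bound).** Let $W$, $\mu$, $N$ and $\epsilon>0$ be arbitrary, and draw the types independently from $\mu$. Every unbiased $\epsilon$-LDP protocol satisfies

$$\mathbb E\|\mathcal M-Wx\|^2\ge N\,\Phi_\epsilon(\sigma(\mu)).$$

Hence $\mathrm{OPT}_\epsilon(W)\ge\Phi_\epsilon^*(W)$, and every factorization mechanism satisfies

$$L_{worst}\ge L_{avg}\ge\frac Nn\,\Phi_\epsilon(\lambda_2,\dots,\lambda_n).\tag{7}$$

The next proposition gives the form quoted in the introduction.

**Proposition 4.3 (Simplified Forms).** With $m$ ranging over integers, let

$$\Lambda_\epsilon(\sigma)=\kappa\min_{1\le m\le k}\Big[\frac{mF}k+\frac{S_m^2}m\Big].$$

Then:

(a) $\frac12\Lambda_\epsilon\le\Phi_\epsilon\le12\Lambda_\epsilon$.

(b) $\Phi_\epsilon\ge4kS^2/(k-1)^2-F$, with equality if $k\sigma_1\le S$.

(c) $\Phi_\epsilon\ge2kS^2/(k-1)^2$.

Part (c) and (4) give $\Phi_\epsilon^*\ge2k\Gamma^2/(k-1)^2$, which implies (2) for the worst-case variance. Part (b) shows that (7) implies (1): with $S=\sum_{i\ge2}\lambda_i$, Cauchy–Schwarz gives $(S+\lambda_1)^2/k\le S^2/(k-1)+\lambda_1^2$.

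**Example 4.4 (Histogram).** Let $W=I$ and let $\mu$ be uniform, so that $\sigma_i^2=1/n$ for $i<n$. If $n\le k+1$, the minimum is at $\rho=\mathbf1$, and

$$\Phi_\epsilon=(n-1)\Big[\frac n{(k-1)^2}+\frac2{k-1}\Big].$$

This is exactly the per-user variance of randomized response [1, Example 3.7]. At $n=k$, the bound (1) is zero.

A standard argument shows that bias does not help on large datasets.

**Corollary 4.5 (Biased Protocols).** Fix $W$, $\mu$ and $\epsilon$. Every $\epsilon$-LDP protocol has worst-case expected squared error at least $N\Phi_\epsilon(\sigma(\mu))-O(N^{3/4})$, where the constant depends only on $W,\mu,\epsilon$.

### 4.2 Optimality of the Bound

**Theorem 4.6 (Converse).** For every $n\ge2$ and every $\lambda_1\ge\dots\ge\lambda_n\ge0$, there is an $n\times n$ workload $W$ with these singular values such that, for all $\epsilon>0$,

$$\mathrm{OPT}_\epsilon(W)\lesssim\frac1n\,\Phi_\epsilon(\lambda_2,\dots,\lambda_n).$$

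So any lower bound on $L_{avg}/N$ or $L_{worst}/N$ that depends only on $n$, $\epsilon$ and the singular values is at most an absolute constant times ours.

Example 4.4 shows that the leading constant in Theorem 4.2 cannot be raised. For fixed $\epsilon$, it is asymptotically exact along every sequence of spectra with $S/\sigma_1\to\infty$.

**Proposition 4.7 (Leading Constant).** If $0<k\sigma_1\le S$, there are $W$ and $\mu$ with $\sigma(\mu)=\sigma$ and

$$\mathrm{OPT}_\epsilon(W)\le(1+8k\sigma_1/S)\,\Phi_\epsilon(\sigma).$$

### 4.3 Range Workloads

The bound is also tight for each workload in a large natural class. Say that a row of $W$ *jumps* at $u$ if its entries at $u$ and $u+1$ differ.

**Theorem 4.8 (Range Workloads).** Suppose every row of $W$ has at most $d\ge1$ jumps. For all $\epsilon>0$,

$$\Phi^*_\epsilon(W)\le\mathrm{OPT}_\epsilon(W)\lesssim d^2\,\Phi^*_\epsilon(W),$$

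and Algorithm 1 attains the upper bound.

The case $d=2$ covers every collection of interval queries with arbitrary weights. It also covers every weighted hierarchy of counts, once the leaves are put in depth-first order. By Theorem 4.2, Algorithm 1 is then within an absolute constant of every unbiased protocol, interactive or not.

Two benchmarks from [1] are Prefix, which contains all intervals $[1,b]$, and All Range, which contains all intervals.

**Corollary 4.9 (Prefix and All Range).** Let $\ell=\log(1+ne^{-\epsilon/2})$. For both workloads, all $n\ge2$ and all $\epsilon>0$,

$$\frac{\mathrm{OPT}_\epsilon(W)}p\asymp\frac{e^\epsilon}{(e^\epsilon-1)^2}\;\ell\,\big(\ell+e^{\epsilon/2}\big).$$

The table lists the regimes for large $n$, per user and per query.

| Regime | Optimal variance | Bound (2) |
|---|---|---|
| $\epsilon\le1$ | $\epsilon^{-2}\log^2n$ | $\epsilon^{-2}\log^2n$ |
| $e\le e^\epsilon\le\log^2n$ | $e^{-\epsilon}\log^2n$ | $e^{-\epsilon}\log^2n$ |
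| $\log^2n\le e^\epsilon\le n^2$ | $e^{-\epsilon/2}\,\ell$ | $e^{-\epsilon}\log^2n$ |
| $e^\epsilon\ge n^2$ | $e^{-\epsilon}n$ | $e^{-\epsilon}\log^2n$ |

At $e^\epsilon=n^2$, the improvement over (2) is of order $n/\log^2n\asymp e^{\epsilon/2}/\epsilon^2$.

## 5 Related Work

The bound (1) adapts the singular value bound of Li and Miklau [3] from the central model. Edmonds, Nikolov and Ullman [4] characterize non-interactive sample complexity for $\ell_\infty$ error and small $\epsilon$, up to logarithmic factors. The closest work to ours is that of Nikolov and Tang [2]. It also treats other norms and gives a bound on every dataset, neither of which we claim. For bounded $\epsilon$, it already determines the order of $\mathrm{OPT}_\epsilon(W)$, and our gain there is the sharp constant. For large $\epsilon$, the order changes.

Sharp results are known for particular problems. These include histograms [5], the Euclidean sphere [6], and bounded scalars at high privacy [7]. Example 4.4 recovers a known optimality property of randomized response. Cormode, Kulkarni and Srivastava [8] give hierarchical and wavelet mechanisms for ranges, with a stated variance of order $e^\epsilon\log^2n/(e^\epsilon-1)^2$. That figure leaves out the variance of sampling a level of the hierarchy, which is harmless for bounded $\epsilon$. Corollary 4.9 shows that this rate cannot hold for all $\epsilon$.

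Our proofs use several earlier ideas. Separating a randomizer from its pointwise minimum underlies staircase mechanisms [9] and the privacy blanket [10]. The latter paper also balances quantization against randomized response for scalar sums. Trace bounds on the information in a private channel appear in [11, 12]. Lemma A.1 goes further by coupling two trace constraints and a constraint on each direction to the mass of the blanket. We also use a reduction to one user in the spirit of [6], the product form of interactive transcripts as in [13], and the van Trees argument [14]. The encoding inside a cell is a one-bit version of the mechanisms in [2, 4].

## 6 Conclusion

We found the best singular value bound for unbiased LDP mechanisms, up to an absolute constant, and an efficient mechanism that meets it on all one-dimensional range workloads.

Singular values cannot determine the error of every workload at large $\epsilon$. One-way marginals have a flat spectrum, like Histogram, yet in high dimension their error decays only as $1/\epsilon$ [13]. Stronger bounds for such workloads must use other information about $W$.

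## Appendix A: Missing Proofs

**Proof of Lemma 3.1.** Write $w_u=z_c+A_ca_u$ as in Definition 2.2, with $A_c$ square. Let $a^*$ be the point of least norm in the convex hull of $\{a_u:u\in I_c\}$. Then $\|a_u-a^*\|\le\|a_u\|$. Replacing $z_c$ by $z_c+A_ca^*$ and $a_u$ by $a_u-a^*$ puts $z_c$ in the convex hull of the columns.

The set $\{\mathbb E[h(\xi)\xi]:|h|\le1\}$ is compact and convex, with support function $y\mapsto\mathbb E|\langle\xi,y\rangle|$. We have $\mathbb E\langle\xi,y\rangle^2=\|y\|^2$ and $\mathbb E\langle\xi,y\rangle^4\le3\|y\|^4$. By Hölder's inequality, the support function is at least $\|y\|/\sqrt3$. So the set contains every $a_u/\sqrt3$. ∎

**Proof of Theorem 3.3.** The law of $\xi$ does not depend on $u$. Given $\xi$, each pair $(c',b')$ has probability between $1/(k+2M-1)$ and $k/(k+2M-1)$. This proves privacy.

Let $G=z_{c'}-\bar z+\sqrt3\,b'A_{c'}\xi$. In the first branch of step 2, $G$ has mean $w_u-\bar z$ and second moment at most $\|w_u-\bar z\|^2+3\gamma^2$. In the second branch, it has mean zero and second moment at most $D^2+3\gamma^2$. So $\bar z+G/\beta$ has mean $w_u$ and variance at most

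$$3\beta^{-2}\gamma^2+(\beta^{-1}-1)\|w_u-\bar z\|^2+(1-\beta)\beta^{-2}D^2.$$

Since $\|w_u-\bar z\|\le D$, this gives (5). For (6), use $\beta^{-2}\le81d^2\kappa$ and

$$\beta^{-2}-1=\frac{4M(k+M-1)}{(k-1)^2}\le\frac{80d^2\kappa m}k.\qquad∎$$

The core of the lower bound is a statement about one user.

**Lemma A.1.** Let $u\sim\mu$, and let $o$ be the output of an $\epsilon$-LDP channel on $u$. Let $e_1,\dots,e_r$ be orthonormal mean-zero functions in $L^2(\mu)$. Put $y_i(o)=\mathbb E[e_i(u)\mid o]$ and $\eta_i=\mathbb E\,y_i(o)^2$, and suppose every $\eta_i>0$. Then for all positive $\sigma_1,\dots,\sigma_r$,

$$\sum_i\sigma_i^2(1/\eta_i-1)\ge\Phi_\epsilon(\sigma).$$

**Proof.** We write sums over $o$. For general outputs, read them as integrals of densities.

Discard outputs that never occur, and let $\zeta_o=\min_uQ_{o,u}>0$. By privacy,

$$Q_{o,u}=\zeta_o\big(1+(k-1)f_o(u)\big),\qquad0\le f_o\le1.$$

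Each column of $Q$ sums to one. Hence $\alpha=\sum_o\zeta_of_o(u)$ does not depend on $u$, and $\sum_o\zeta_o+(k-1)\alpha=1$. Also $\alpha>0$, since otherwise $o$ would be independent of $u$.

Put $\nu_o=\zeta_o/\alpha$, $t_o=\mathbb E_\mu f_o$ and $g_{io}=\mathbb E_\mu[e_if_o]$. Then

$$\sum_o\nu_of_o(u)=1,\qquad\sum_o\nu_ot_o=1,\qquad\sum_o\nu_o(1-t_o)=\frac1\alpha-k.\tag{8}$$

The Cauchy–Schwarz and Bessel inequalities give

$$g_{io}^2\le t_o\,\mathbb E_\mu[e_i^2f_o],\qquad\sum_ig_{io}^2\le\operatorname{Var}_\mu f_o\le t_o(1-t_o).\tag{9}$$

Define

$$\rho_i=\sum_o\frac{\nu_og_{io}^2}{t_o},\qquad\omega_i=\sum_o\frac{\nu_og_{io}^2}{1-t_o},$$

omitting outputs with $t_o\in\{0,1\}$, for which $g_{io}=0$. From (8) and (9),

$$\rho_i\le1,\qquad\sum_i\omega_i\le1,\qquad k+\sum_i\rho_i\le\frac1\alpha.\tag{10}$$

We now compute $\eta_i$ in two ways. First,

$$\eta_i=\mathbb E[e_i(u)y_i(o)]=\alpha(k-1)\sum_o\nu_og_{io}y_i(o).$$

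In particular, $\rho_i,\omega_i>0$. Second, output $o$ has probability $\alpha\nu_o(kt_o+1-t_o)$. Applying Cauchy–Schwarz to each of the two resulting sums gives

$$\begin{aligned}\eta_i&=\alpha k\sum_o\nu_ot_oy_i(o)^2+\alpha\sum_o\nu_o(1-t_o)y_i(o)^2\\&\ge\alpha\Big(\frac k{\rho_i}+\frac1{\omega_i}\Big)\Big(\sum_o\nu_og_{io}y_i(o)\Big)^2=\Big(\frac k{\rho_i}+\frac1{\omega_i}\Big)\frac{\eta_i^2}{\alpha(k-1)^2}.\end{aligned}$$

Multiply by $\sigma_i^2/\eta_i^2$ and sum over $i$. By (10), we have $\sum_i\sigma_i^2/\omega_i\ge S^2$ and $1/\alpha\ge k+\sum_i\rho_i$. Therefore

$$\sum_i\frac{\sigma_i^2}{\eta_i}\ge\frac{k+\sum_i\rho_i}{(k-1)^2}\Big(k\sum_i\frac{\sigma_i^2}{\rho_i}+S^2\Big)\ge\Phi_\epsilon(\sigma)+F.\qquad∎$$

**Proof of Theorem 4.2.** We may assume the error is finite. Let $\bar w=\mathbb E_\mu w_u$, and let $\phi_1,\dots,\phi_r$ be orthonormal eigenvectors of $\Sigma_\mu$ for its nonzero eigenvalues. The functions $e_i(u)=\langle\phi_i,w_u-\bar w\rangle/\sigma_i$ are orthonormal with mean zero. Put

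$$X_i=\sum_je_i(u_j),\qquad Y_i=\langle\phi_i,\mathcal M-N\bar w\rangle,\qquad\Delta_i=Y_i-\sigma_iX_i.$$

Then $\|\mathcal M-Wx\|^2\ge\sum_i\Delta_i^2$.

Let $s_{ij}(\tau)=\mathbb E[e_i(u_j)\mid\tau]$. By the product form, the types are independent given $\tau$. So for $j\ne j'$,

$$\mathbb E[s_{ij}s_{ij'}]=\mathbb E[e_i(u_j)e_i(u_{j'})]=0.$$

Consider the channel that gives its input to a uniformly random user $J$, draws the other types from $\mu$, runs the protocol and outputs $(J,\tau)$. It is $\epsilon$-LDP, and in the notation of Lemma A.1,

$$N\eta_i=\sum_j\mathbb Es_{ij}^2=\mathbb E\big(\mathbb E[X_i\mid\tau]\big)^2.$$

Unbiasedness gives $\mathbb E[Y_i\mid u_1,\dots,u_N]=\sigma_iX_i$. Since $Y_i$ is a function of $\tau$,

$$N\sigma_i=\mathbb E[Y_iX_i]\le\sqrt{N\eta_i\,\mathbb EY_i^2}.$$

Thus $\eta_i>0$, and $\mathbb E\Delta_i^2=\mathbb EY_i^2-N\sigma_i^2\ge N\sigma_i^2(1/\eta_i-1)$. Lemma A.1 gives the first claim. For (7), take $\mu$ uniform and use (3), monotonicity and homogeneity. ∎

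**Proof of Proposition 4.3.** For a given $\rho$, write $R=\sum\rho_i$ and $T=\sum\sigma_i^2/\rho_i$. Then $T\ge F$ and $RT\ge S^2$. Hence

$$(k+R)(S^2+kT)\ge S^2(k+R)^2/R\ge4kS^2,$$

with equality at $\rho_i=k\sigma_i/S$. This proves (b).

Expanding at the minimizing $\rho$ and dropping nonnegative terms gives

$$\Phi_\epsilon/\kappa\ge(S^2+RT+F)/k+(T-F),\tag{11}$$

which proves (c).

For the lower bound in (a), let $m=\lceil2R\rceil\le2(R+1)$. At most $m$ indices have $\rho_i>1/2$, so

$$T-F\ge\frac12\sum_{\rho_i\le1/2}\frac{\sigma_i^2}{\rho_i}\ge\frac{S_m^2}{2R}\ge\frac{S_m^2}m.$$

By (11), $\Phi_\epsilon/\kappa\ge S^2/k+mF/(2k)+S_m^2/m$. If $m\le k$, we are done. Otherwise use $m'=\lfloor k\rfloor$ in the definition of $\Lambda_\epsilon$, noting that $m'\le m$ and $S_{m'}^2/m'\le2S^2/k$.

For the upper bound, fix $m\le k$ and put $H=S_m^2/m$. Take $\rho_i=1$ for $i\le m$ and $\rho_i=\min(1,m\sigma_i/S_m)$ for $m<i\le r$. Then $R\le2m$, $T\le F+H$ and $S^2\le2m(F+H)$. Therefore

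$$(k-1)^2\Phi_\epsilon\le(k+2m)^2(F+H)-(k-1)^2F\le12mkF+9k^2H.\qquad∎$$

**Proof of Corollary 4.5.** Keep $e_i,X_i,Y_i,\Delta_i$ and the functions $s_{ij}(\tau)$ from the proof of Theorem 4.2. We may assume that $N$ is large and that the worst-case error is at most $N\Phi_\epsilon(\sigma(\mu))$.

Let $\delta=N^{-1/4}$. Draw $\theta\in[-\delta,\delta]^r$ with density $\varphi(\theta)=\prod_i\delta^{-1}\cos^2(\pi\theta_i/2\delta)$. Then draw the types independently from $\mu_\theta(u)=\mu(u)(1+\sum_l\theta_le_l(u))$. The score of the joint law in the direction $\theta_i$ is

$$Z_i=\partial_i\log\varphi(\theta)+\sum_j\frac{e_i(u_j)}{1+\sum_l\theta_le_l(u_j)}.$$

Its first term has second moment $\pi^2/\delta^2$. Integration by parts gives

$$\mathbb E[\Delta_iZ_i]=0,\qquad\mathbb E[(Y_i-N\sigma_i\theta_i)Z_i]=N\sigma_i.\tag{12}$$

Given $\theta$, the sum in $Z_i$ differs from $X_i-N\theta_i$ by $N$ independent centered terms of size $O(\delta)$. Hence $\|X_i-N\theta_i-Z_i\|_{L^2}=O(N^{1/4})$, and (12) gives $\mathbb E[\Delta_i(X_i-N\theta_i)]=O(N^{3/4})$. Also $\mathbb E(X_i-N\theta_i)^2\le N+O(\delta N)$. So

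$$\mathbb E(Y_i-N\sigma_i\theta_i)^2\le\mathbb E\Delta_i^2+N\sigma_i^2+O(N^{3/4}).$$

Modify the one-user channel so that it draws $\theta$, draws the other types from $\mu_\theta$, and outputs $(\theta,J,\tau)$. It is still $\epsilon$-LDP. On an input drawn from $\mu$, its posterior means are still $s_{iJ}(\tau)$. Let $\eta_i$ refer to this channel.

The $j$th summand of $Z_i$ has conditional mean $s_{ij}/(1+\sum_l\theta_ls_{lj})$ given $(\theta,\tau)$. As before, these are centered and uncorrelated given $\theta$. Changing the law of one user from $\mu_\theta$ to $\mu$ changes probabilities by a factor $1+O(\delta)$. Thus

$$\mathbb E\big(\mathbb E[Z_i\mid\theta,\tau]\big)^2=N\eta_i+O(N^{3/4}).$$

Cauchy–Schwarz in (12) now gives

$$N^2\sigma_i^2\le\big(\mathbb E\Delta_i^2+N\sigma_i^2+O(N^{3/4})\big)\big(N\eta_i+O(N^{3/4})\big).$$

The first factor is $O(N)$, so $\eta_i$ is bounded away from zero. Hence $\mathbb E\Delta_i^2\ge N\sigma_i^2(1/\eta_i-1)-O(N^{3/4})$. Sum over $i$ and apply Lemma A.1. ∎

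**Proof of Theorem 4.6.** We use a weighted Haar workload. Split $[n]$ recursively into parts whose sizes differ by at most one, stopping at singletons. Number the $n-1$ internal nodes in breadth-first order.

A node of depth $l$ has size $\lfloor n/2^l\rfloor$ or $\lceil n/2^l\rceil$. If it is internal, then $n>2^l$, so all nodes of smaller depth are internal. Its index is therefore at least $2^l$, and its size is at least $n/2^{l+1}$.

Let $\psi_i$ be supported on node $i$ and constant on each child, with mean zero and mean square one under the uniform distribution. The sizes of the two children are within a factor of two, so $\psi_i^2\le4\cdot2^l$ at depth $l$.

Put $\sigma_i=\lambda_{i+1}/\sqrt n$, with $\sigma_i=0$ for $i\ge n$. Let the rows of $W$ be the constant $\lambda_1/\sqrt n$ and the functions $\sigma_i\psi_i$. They are orthogonal, so $W$ has the required singular values. Each type lies in at most one node of each depth, which gives

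$$D^2\le16\sum_l2^l\sigma_{2^l}^2\le32F.$$

Given an integer $1\le m\le k$, choose $j$ with $2m\le2^j<4m$. As cells, take the nodes of depth $j$ and any leaves of smaller depth. There are at most $4m$ cells. Put

$$H=\sum_{l\ge j}2^l\sigma_{2^l}\le2S_m.$$

Within a cell, only the rows of nodes contained in it vary. There are at most $2^{l-j}$ such nodes at each depth $l\ge j$. Let $A$ be diagonal, with $A_{ii}^2=4H\sigma_{2^l}$ on these rows and zero elsewhere. Every nonzero varying row has $A_{ii}>0$. If $H=0$, the cell has $\Gamma=0$. Otherwise, for each $u$ in the cell,

$$\sum_{i:A_{ii}>0}\frac{\sigma_i^2\psi_i(u)^2}{A_{ii}^2}\le\sum_{l\ge j}\frac{2^l\sigma_{2^l}}H=1.$$

Every cell therefore has $\Gamma^2\le\|A\|_F^2\le4H^2/2^j\le8S_m^2/m$. By (6) with $d=1$, we get $\mathrm{OPT}_\epsilon(W)\lesssim\kappa(S_m^2/m+mF/k)$. Minimize over $m$ and apply Proposition 4.3(a). ∎

**Proof of Proposition 4.7.** Use types $0,\dots,r$, and put $\sigma_0=\sigma_1$ and $S'=S+\sigma_1$. Let $W$ be diagonal with entries $\sqrt{\sigma_iS'}$, and let $\mu(i)=\sigma_i/S'$. Then $\Sigma_\mu$ is $\operatorname{diag}(\sigma_0^2,\dots,\sigma_r^2)$ minus a positive semidefinite matrix of rank one. By interlacing, its $i$th largest eigenvalue is at least $\sigma_i^2$. Some linear contraction of $W$ thus has spectrum exactly $\sigma$. Applying it to $V$ does not increase the variance, so it suffices to bound the variance for $W$.

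We use optimized unary encoding [15]. The user sends independent bits, where bit $i$ equals one with probability $1/2$ if $i=u$ and $1/(k+1)$ otherwise. This is $\epsilon$-LDP. The unbiased estimate of $\mathbf1\{u=i\}$ from bit $i$ has variance $4k/(k-1)^2+\mathbf1\{u=i\}$.

Put $K=4kS^2/(k-1)^2$ and $\delta=\sigma_1/S\le1$. The variance for $W$ is at most

$$K(1+\delta)^2+\delta(1+\delta)S^2\le K+3\delta K+2\delta S^2.$$

By Proposition 4.3, $\Phi_\epsilon=K-F\ge K/2$. Also $F\le\delta S^2$ and $S^2\le kK/4$. The variance therefore exceeds $\Phi_\epsilon$ by at most $3\delta K(1+k/4)\le8k\delta\,\Phi_\epsilon$. ∎

**Proof of Theorem 4.8.** The lower bound is Theorem 4.2. For the upper bound, let

$$U=\min_{1\le m\le k}\max\{mD^2/k,\ \gamma_{4dm}^2\}.$$

By (6), Algorithm 1 has $L_{worst}/N\lesssim d^2\kappa U$. We show that $\Phi_\epsilon^*\ge\kappa U/16$, assuming $U>0$. Let $\mu_0$ be uniform on two types whose columns are at distance $D$.

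*Claim.* If $\gamma=\gamma_{4dm}>0$, then some $\mu$ has $F\ge D^2/8$ and $S_m^2/m\ge\gamma^2/2$.

Let $M=4dm$. Scan the domain from left to right, cutting it into maximal intervals with $\Gamma<\gamma$. By the definition of $\gamma_M$, this produces more than $M$ intervals. Extend each of the first $M$ by the next type. We obtain intervals $I_1,\dots,I_M$ with $\Gamma(I_c)\ge\gamma$, and no pair $\{u,u+1\}$ lies in two of them. Each row of $W$ is therefore nonconstant on at most $d$ of them.

By (4), there is $\mu_c$ on $I_c$ with $\operatorname{tr}\Sigma_{\mu_c}^{1/2}\ge\gamma$. Scale $\Sigma_{\mu_c}^{1/2}$ down to a matrix $B_c$ of trace exactly $\gamma$. Let $P_c$ be the coordinate projection onto the rows that are nonconstant on $I_c$, so that $P_cB_c=B_c$.

Put $B=[B_1\cdots B_M]$ and $P=[P_1\cdots P_M]$. Then

$$PP^T\preceq dI,\qquad\langle P,B\rangle=M\gamma,\qquad\|B\|_F^2\le M\gamma^2.$$

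The first two facts show that the singular values of $B$ sum to at least $M\gamma/\sqrt d$. The third shows that the largest $m$ of them sum to at most $\gamma\sqrt{mM}$.

Let $\mu=\frac12\mu_0+\frac1{2M}\sum_{c=1}^M\mu_c$. The covariance of a mixture dominates the mixture of the covariances, so

$$\Sigma_\mu\succeq\tfrac12\Sigma_{\mu_0}+\tfrac1{2M}BB^T.$$

Hence $F\ge D^2/8$, and

$$S_m\ge\frac{M\gamma/\sqrt d-\gamma\sqrt{mM}}{\sqrt{2M}}=\gamma\sqrt{m/2}.$$

This proves the claim.

If $D^2/k\ge U$, then $\mu_0$ already gives $\Lambda_\epsilon\ge\kappa U/4$. Otherwise let $m^*$ be the largest integer $m\le k$ with $mD^2/k<U$. The definition of $U$ forces $\gamma_{4dm^*}^2\ge U$. Take $\mu$ from the claim for $m^*$. Then:

- for $m\le m^*$, we have $S_m^2/m\ge S_{m^*}^2/m^*\ge U/2$;
- for $m^*<m\le k$, we have $mF/k\ge U/8$.

So $\Lambda_\epsilon(\sigma(\mu))\ge\kappa U/8$, and Proposition 4.3(a) finishes the proof. ∎

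**Proof of Corollary 4.9.** For both workloads $(W^TW)^{-1}$ is a multiple of a second-difference matrix. The standard eigenvalue formulas give

$$\lambda_i=\frac1{2\sin\frac{(2i-1)\pi}{4n+2}}\ \ \text{(Prefix)},\qquad\lambda_i=\frac{\sqrt{n+1}}{2\sin\frac{i\pi}{2n+2}}\ \ \text{(All Range)}.$$

Here $p=n$ and $p=n(n+1)/2$ respectively. By (3), $\sigma_i(\text{uniform})\gtrsim\sqrt p/i$ for $i<n$.

Conversely, both workloads satisfy $\|w_u-w_v\|^2\le2p|u-v|/n$. Cut $[n]$ into $j$ nearly equal intervals and pick one column from each. Every column is within squared distance $2p/j$ of their affine span. Hence $\sum_{i\ge j}\sigma_i(\mu)^2\le2p/j$ for every $\mu$. Taking $j=\lceil i/2\rceil$ gives $\sigma_i(\mu)^2\le8p/i^2$. Also $\sigma_i(\mu)=0$ for $i\ge n$.

By (4), these estimates give $\Gamma^2\asymp p\log^2n$, as used in the table. By Theorem 4.8 and Proposition 4.3(a), they also give $\mathrm{OPT}_\epsilon(W)\asymp\kappa pG$, where

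$$G=\min_{1\le m\le k}\Big[\frac mk+\frac{H_m^2}m\Big],\qquad H_m=\sum_{m<i<n}\frac1i.$$

Note that $\log(n/2m)\le H_m\le\max\{0,\log(n/m)\}$. Put $t=n/\sqrt k$, so that $\ell=\log(1+t)$. It remains to show that $G\asymp\ell/\sqrt k+\ell^2/k$.

*Case $t\le1$.* The target is of order $n/k$. Taking $m=n-1$ gives $G\le n/k$. If $m\ge n/4$, the first term is at least $n/4k$. If $m<n/4$, then $H_m\ge\log2$, and the second term is at least $1/n\ge n/k$.

*Case $t>1$, upper bound.* Take $m=\min\{\lfloor k\rfloor,\lceil\ell\sqrt k\rceil\}\ge\sqrt k/2$. Then $H_m\le\log2t\le2\ell$, and both terms are $\lesssim\ell/\sqrt k+\ell^2/k$.

*Case $t>1$, lower bound.* If $m\le\sqrt{kt}/4$, then $H_m\ge\log(2\sqrt t)\ge\ell/2$, and

$$\frac mk+\frac{\ell^2}{4m}\ge\max\Big\{\frac\ell{\sqrt k},\ \frac{\ell^2}{4k}\Big\}.$$

If $m>\sqrt{kt}/4$, then $m/k\ge\ell/(4\sqrt k)$ because $\ell\le\sqrt t$. Since $m\le k$, this also gives $\ell/\sqrt k\le4$, so $\ell^2/k\le4\ell/\sqrt k\le16m/k$. ∎
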